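# Universal Compression of Innovation Vectors over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The innovation vector of a sequence lists the positions at which new symbols appear. Lou and Farnoud showed that pattern compressors that see only this vector, such as those used in data deduplication, have redundancy at least linear in the sequence length $n$. We ask how much these compressors lose by not knowing the source, as opposed to being constrained. This loss equals the minimax redundancy of the innovation vector itself. For i.i.d. sources over unrestricted alphabets, we show that it is $(1+o(1))(\ln n)^3/(12\pi^2)$ nats, both on average and in the worst case, whereas that of the whole pattern is about $n^{1/3}$. For alphabet size $k\le n$ with $\ln k/\ln\ln n\to\infty$, it is $(1+o(1))(\ln k)^2(3\ln n-2\ln k)/(12\pi^2)$. The bound is attained by a sequential compressor. Its analysis rests on a pointwise comparison of every innovation vector distribution with a product of geometric distributions whose means are completely monotone.**

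## I. Introduction

A lossless compressor for a finite set $\mathcal X$ can be identified with a distribution $q$ on $\mathcal X$, which spends about $\ln(1/q(x))$ nats on $x$. When the source is known only to lie in a class $\mathcal P$, the unavoidable excess length is measured by the *worst-case* and *average-case* redundancies

$$\hat R(\mathcal P)=\inf_q\sup_{p\in\mathcal P}\sup_{x\in\mathcal X}\ln\frac{p(x)}{q(x)},\qquad \bar R(\mathcal P)=\inf_q\sup_{p\in\mathcal P}D(p\|q).$$

They satisfy $\bar R\le\hat R$.

For i.i.d. sequences over unrestricted alphabets, both redundancies are infinite. Orlitsky, Santhanam and Zhang [1] therefore compressed the *pattern* of a sequence, in which each symbol is replaced by its rank in the order of first appearance. For patterns of length $n$, both redundancies are $n^{1/3}$ up to logarithmic factors [1]–[3].

Data deduplication [4] encodes a pattern in a particularly simple way. Each chunk receives a flag saying whether it is new, and a repeated chunk also receives a uniformly coded pointer into the dictionary. Lou and Farnoud [5] modeled such schemes by a constraint: two patterns must get the same probability whenever they have the same *innovation vector*, that is, the same flags. For alphabet size $k$, they showed that the redundancy under this constraint has order $n\ln\min(k,n/\ln n)$.

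This redundancy combines two losses. Uniform pointers are wasteful even for a known source. In addition, a universal compressor has to learn how to code the flags. The first loss dominates the bounds of [5] and hides the second. In this paper we isolate the second by asking: *how close can one constrained compressor come, for all i.i.d. sources at once, to the best constrained compressor designed for each source?* The answer is the redundancy of the innovation vector. Equivalently, it is the most information that a species accumulation curve can carry about the sampled population.

Coding the flags is the classical escape probability problem of text compression [6], and parametric models for them are used in ecology [7]. We know of no determination of their redundancy over all i.i.d. sources. For unrestricted alphabets, the best upper bound we are aware of is $\tilde O(n^{1/3})$, inherited from patterns [3]. It is not evident that the truth is much smaller, since Nacu [8] proved that the law of the flags determines the law of the whole pattern.

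We show that the redundancy is asymptotic to $(\ln n)^3/(12\pi^2)$, in both the average and the worst case. We also find the leading term for every alphabet size that grows faster than all powers of $\ln n$.

Two lines of earlier work are closest to our methods. Gao, Li and Wellner [9] found metric entropy of order $\ln^3(1/\epsilon)$ for Laplace transforms of probability measures. Aurzada *et al.* [10, Theorem 3], using spectral asymptotics of Laptev, obtained the $L^2$ entropy $(1+o(1))\ln^3(1/\epsilon)/(3c\pi^2)$ for a Laplace operator with weight exponent $c$. Our constant for unrestricted alphabets corresponds to $c=1/2$ and $\epsilon=n^{-1/2}$. These results concern function classes, whereas the flags are dependent random variables whose likelihood is a permanent-like sum. Han and Niles-Weed [11] compared likelihoods of this kind with product measures in $\chi^2$ divergence. Worst-case redundancy requires a comparison at every outcome, however atypical. We obtain one by measuring time in repeats instead of symbols.

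## II. Preliminaries and Notation

All logarithms are natural, and $[n]=\{1,\ldots,n\}$. Throughout, $n$ is sufficiently large, $k\ge\ln n$, and the constants in $O(\cdot)$ are absolute. We write

$$L=\ln n,\qquad \kappa=\min(k,n),\qquad \beta=\ln\kappa,\qquad \sigma(u)=\min(u,\beta),$$

so that $\ln L\le\beta\le L$. The leading term of our bounds is

$$F(n,k)=\frac1{4\pi^2}\int_0^L\sigma(u)^2\,du=\frac{\beta^2(3L-2\beta)}{12\pi^2}.\tag{1}$$

### A. Patterns and innovation vectors

A position in a sequence of length $n$ is *new* if its symbol has not occurred earlier, and is a *repeat* otherwise. The innovation vector $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_m)$ lists the new positions in increasing order. It depends only on the pattern.

There are $r=n-m$ repeats, and $\lambda_j-j$ of them precede the $j$-th new position. The *runs* of $\boldsymbol\lambda$ are

$$g_i=|\{j:\lambda_j-j=i\}|,\qquad 0\le i\le r.$$

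For example, "*cocoanut*" has pattern $12123456$, innovation vector $(1,2,5,6,7,8)$, and runs $(g_0,g_1,g_2)=(2,0,4)$.

### B. Innovation vectors of i.i.d. sources

An i.i.d. source is given by a probability vector $\boldsymbol\theta=(\theta_1,\ldots,\theta_k)$. Symbols of probability zero are ignored. The source induces a distribution $p_{\boldsymbol\theta}$ on patterns and a distribution $\tilde p_{\boldsymbol\theta}$ on innovation vectors. The corresponding classes are denoted $\mathcal I_\Psi^{n,k}$ and $\mathcal I_\Lambda^{n,k}$.

Summing over the identities of the new symbols gives

$$\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)=\sum_{a_1,\ldots,a_m\text{ distinct}}\ \prod_{j=1}^m\theta_{a_j}\prod_{i=1}^r S_i,\qquad S_i=\sum_{j:\,\lambda_j-j<i}\theta_{a_j}.\tag{2}$$

Here $S_i$ is the total probability of the symbols seen before the $i$-th repeat.

### C. Completely monotone functions

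A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. A nonnegative function with a completely monotone derivative is a *Bernstein function*. We use two standard facts [12, Chapters 1 and 3].

First, a completely monotone $f$ is the Laplace transform of a positive measure on $[0,\infty)$. It therefore extends analytically to $\operatorname{Re}z>0$, with

$$|f(z)|\le f(\operatorname{Re}z).\tag{3}$$

Second, sums, compositions and finite pointwise limits of Bernstein functions are Bernstein functions.

## III. The Cost of Universality under a Constraint

Following [5], a constraint is a partition $\{C_j\}$ of $\mathcal X$, and the set $\mathcal Q$ of permitted compressors consists of the distributions that are constant on each part. For a distribution $p$, let $\tilde p(j)=p(C_j)$, and let $\bar p(x)=\tilde p(j)/|C_j|$ for $x\in C_j$. Put $\tilde{\mathcal P}=\{\tilde p:p\in\mathcal P\}$. The next lemma is a form of the chain rule that underlies [5, Lemma 2].

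**Lemma 1.** *The compressor $\bar p$ minimizes $D(p\|q)$ over $q\in\mathcal Q$. Moreover,*

$$\inf_{q\in\mathcal Q}\sup_{p\in\mathcal P}\big(D(p\|q)-D(p\|\bar p)\big)=\bar R(\tilde{\mathcal P}),\qquad \inf_{q\in\mathcal Q}\sup_{p\in\mathcal P}\sup_x\ln\frac{\bar p(x)}{q(x)}=\hat R(\tilde{\mathcal P}).$$

*Proof:* The map $q\mapsto\tilde q$ is a bijection from $\mathcal Q$ to the distributions on the parts. For $x\in C_j$ we have $\bar p(x)/q(x)=\tilde p(j)/\tilde q(j)$. Taking logarithms and averaging under $p$ gives $D(p\|q)-D(p\|\bar p)=D(\tilde p\|\tilde q)$. All three claims follow. ■

We apply this to the partition of patterns by innovation vector, whose set of permitted compressors is called $\mathcal Q_2$ in [5]. A member of $\mathcal Q_2$ is an arbitrary code for the flags combined with uniform pointers. By Lemma 1, the cost of universality in $\mathcal Q_2$ is the redundancy of $\mathcal I_\Lambda^{n,k}$. Our main result determines it.

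**Theorem 2.** *Uniformly in $k\ge\ln n$,*

$$F(n,k)-O(L\beta\ln L)\le\bar R\big(\mathcal I_\Lambda^{n,k}\big)\le\hat R\big(\mathcal I_\Lambda^{n,k}\big)\le F(n,k)+O\big(L\beta^{3/2}\sqrt{\ln L}\big).$$

*In particular, if $n\to\infty$ and $\ln k/\ln\ln n\to\infty$, both redundancies equal*

$$\begin{cases}\dfrac{(\ln k)^2(3\ln n-2\ln k)}{12\pi^2}\,(1+o(1)),&\textit{for }k\le n,\\[3mm] \dfrac{(\ln n)^3}{12\pi^2}\,(1+o(1)),&\textit{for }k>n.\end{cases}$$

The lower bound is Theorem 5 and the upper bound is Theorem 9. The asymptotic form follows because $F(n,k)\ge L\beta^2/(12\pi^2)$.

It was asked in [5] which families of sources have low redundancy under $\mathcal Q_2$. Lemma 1 and Theorem 2 reduce this question, up to a polylogarithmic term, to one about individual sources.

**Corollary 3.** *For every nonempty family $\mathcal P\subseteq\mathcal I_\Psi^{n,k}$,*

$$0\le\inf_{q\in\mathcal Q_2}\sup_{p\in\mathcal P}D(p\|q)-\sup_{p\in\mathcal P}D(p\|\bar p)\le\frac{(\ln n)^3}{12\pi^2}(1+o(1)).$$

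## IV. A Lower Bound on the Average-case Redundancy

We choose a random source with $d$ probability levels and a random number of symbols at each level. We then recover information about these numbers from $d$ linear statistics of the new positions. The statistics are built from Müntz–Legendre functions. Their properties below are classical [13], and we include the short proof.

**Lemma 4.** *Let $z_1>\cdots>z_d>0$, and let $\phi_j$ be the continuous function on $[0,\infty)$ with Laplace transform*

$$\hat\phi_j(s)=\frac1{s+z_j}\prod_{i>j}\frac{s-z_i}{s+z_i}.$$

*Then $\int_0^\infty\phi_j^2=1/(2z_j)$, and $|\phi_j(t)|\le\sqrt d$ for all $t\ge0$.*

*Proof:* By partial fractions, $\phi_j$ lies in $E_j=\operatorname{span}\{e^{-z_it}:i\ge j\}$, and its coefficient on $e^{-z_jt}$ is $\prod_{i>j}\frac{z_j+z_i}{z_j-z_i}$. Since $\hat\phi_j(z_i)=0$ for $i>j$, the function $\phi_j$ is orthogonal to $E_{j+1}$ in $L^2(0,\infty)$. Hence $\|\phi_j\|^2$ is this coefficient times $\hat\phi_j(z_j)$, which equals $1/(2z_j)$.

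The functions $\sqrt{2z_i}\,\phi_i$, $i\ge j$, thus form an orthonormal basis of $E_j$. Also, $\phi_i(0)=\lim_{s\to\infty}s\hat\phi_i(s)=1$. By the Cauchy–Schwarz inequality, every $f\in E_j$ satisfies $f(0)^2\le2dz_j\|f\|^2$. Apply this to $f=\phi_j(t+\cdot)$, which lies in $E_j$ and has norm at most $\|\phi_j\|$. ■

**Theorem 5.** $\bar R\big(\mathcal I_\Lambda^{n,k}\big)\ge F(n,k)-O(L\beta\ln L)$.

*Proof:* Let $\rho(u)=\sigma(u)/\pi^2$ and $d=\big\lfloor\int_0^{L-2\ln L}\rho\big\rfloor\le L\beta$. For $j\in[d]$, define $u_j$ by $\int_0^{u_j}\rho=j$, and set

$$z_j=e^{-u_j}\ge\frac{L^2}n,\qquad N_j=e^{\sigma(u_j)}=\min(1/z_j,\kappa).$$

Let $W_1,\ldots,W_d$ be independent, with $W_j$ uniform on $[0,N_j/(2d)]$. The source has $\lfloor W_j\rfloor$ symbols of probability $z_j$ for each $j$. These symbols have total probability at most $1/2$, and one further symbol takes the remainder. There are at most $\kappa/2+1\le\kappa$ symbols in all.

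Let $\boldsymbol\lambda$ be the innovation vector of $n$ samples. For every $q$, the average of $D(\tilde p_{\boldsymbol\theta}\|q)$ over $W$ is at least $I(W;\boldsymbol\lambda)$. It therefore suffices to bound this mutual information from below.

Extend the sample to an infinite sequence. Place its terms at the arrival times $\Gamma_1<\Gamma_2<\cdots$ of an independent Poisson process of rate 1. Given $W$, the first arrival times $T_a$ of the symbols are independent exponential variables with rates $\theta_a$. Define

$$Y_j=\sum_{l=1}^m\phi_j(\Gamma_{\lambda_l}),\qquad Y_j^*=\sum_a\phi_j(T_a),\qquad A_{ji}=z_i\hat\phi_j(z_i).$$

The entry $A_{ji}$ is the mean of $\phi_j(T_a)$ for a symbol of probability $z_i$, so $|A_{ji}|\le\sqrt d$. Accounting for the integer parts and the extra symbol,

$$\big|\mathbb E[Y_j^*\mid W]-(AW)_j\big|\le(d+1)\sqrt d.$$

By independence, Lemma 4, and $\sum_a\theta_ae^{-\theta_at}\le1$,

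$$\operatorname{Var}(Y_j^*\mid W)\le\sum_a\int_0^\infty\phi_j(t)^2\theta_ae^{-\theta_at}\,dt\le\min\Big(\kappa d,\frac1{2z_j}\Big)\le dN_j.$$

We have $Y_j=Y_j^*$ unless some symbol is absent from the first $n$ samples, an event of probability at most $ne^{-L^2}$. In all cases $|Y_j-Y_j^*|\le n\sqrt d$. Thus $\mathbb E(Y_j-Y_j^*)^2\le d$, and together these bounds give

$$\mathbb E\big(Y_j-(AW)_j\big)^2\le12d^3N_j.\tag{4}$$

The matrix $A$ is triangular, with diagonal entries $A_{jj}=\frac12\prod_{i>j}\tanh\frac{u_i-u_j}2$. The function

$$V(u)=-\ln\tanh\frac u2=2\sum_{l\text{ odd}}\frac{e^{-lu}}l$$

is decreasing and has integral $\pi^2/4$ over $(0,\infty)$. Since $\rho$ is nondecreasing, $u_j-u_i\ge(j-i)/\rho(u_j)$ for $i<j$. So for each $j$,

$$\sum_{i<j}V(u_j-u_i)\le\sum_{l\ge1}V\Big(\frac l{\rho(u_j)}\Big)\le\frac{\pi^2}4\rho(u_j)=\frac{\sigma(u_j)}4.$$

It follows that

$$\ln\det A\ge-d\ln2-\frac14\sum_j\sigma(u_j).\tag{5}$$

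The vector $Y$ is a function of $\boldsymbol\lambda$ and $\Gamma$, and $\Gamma$ is independent of $(W,\boldsymbol\lambda)$. Write $H$ for differential entropy. Data processing, the Gaussian bound on entropy, (4) and (5) give

$$\begin{aligned}I(W;\boldsymbol\lambda)&\ge I(AW;Y)\ge H(AW)-H(AW-Y)\\&\ge\sum_j\ln\frac{N_j}{2d}+\ln\det A-\frac12\sum_j\ln(24\pi e\,d^3N_j)\\&\ge\frac14\sum_j\sigma(u_j)-O(L\beta\ln L).\end{aligned}$$

Finally, $\sigma$ is nondecreasing and $\int_{u_d}^L\rho\le1+2\beta\ln L$. Hence, by (1),

$$\frac14\sum_j\sigma(u_j)\ge\frac14\int_0^{u_d}\sigma\rho\ge F(n,k)-O(\beta^2\ln L).$$

Since $\beta\le L$, the theorem follows. ■

## V. An Asymptotically Optimal Sequential Compressor

We first compare the runs $g_1,\ldots,g_r$ with independent geometric variables. We then quantize the means of these variables and mix over the quantized values. Let

$$\mathrm{Geo}_v(g)=\frac{v^g}{(1+v)^{g+1}},\qquad g=0,1,\ldots,$$

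be the geometric distribution with mean $v$. Let $k'=\min(k,2n^3)$, so that $\ln k'=O(\beta)$. Let $\mathcal H$ be the set of completely monotone functions $h$ with $\int_0^nh\le k'$.

### A. Comparison with independent runs

We need a Bregman-type bound for permanents with unmatched rows. The induction is modeled on that of Huber and Law [14].

**Lemma 6.** *Let $(Q_{aj})$ be a nonnegative matrix with $m$ columns, each summing to 1. Let $y_a\ge0$ and $\mu_a>0$, with $Q_{aj}\le\mu_a$ for all $a,j$. Then*

$$\sum_{a_1,\ldots,a_m\text{ distinct}}\ \prod_{j=1}^mQ_{a_jj}\prod_{a\notin\{a_1,\ldots,a_m\}}y_a\le\exp\Big(\sum_a(y_a-1)+\big(1+\ln(2m+1)\big)\sum_a\mu_a\Big).$$

*Proof:* For a set $B$ of rows, let $Z_j(B)$ be the left side computed with the rows in $B$ and the first $j$ columns. Define

$$c_{a,0}=y_a+\mu_a,\qquad x_{aj}=\frac{Q_{aj}}{c_{a,j-1}},\qquad c_{a,j}=c_{a,j-1}e^{x_{aj}}.$$

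We claim that $Z_j(B)\le e^{-j}\prod_{a\in B}c_{a,j}$ for every $B$. This is clear for $j=0$. For $j\ge1$, induction and $x\le e^{x-1}$ give

$$Z_j(B)=\sum_{a\in B}Q_{aj}Z_{j-1}(B\setminus\{a\})\le e^{-(j-1)}\Big(\prod_{a\in B}c_{a,j-1}\Big)\sum_{a\in B}x_{aj}\le e^{-j}\prod_{a\in B}c_{a,j}.$$

Since $x_{aj}\le1$ and $e^x\le1+x+x^2$ on $[0,1]$,

$$c_{a,j}\le c_{a,j-1}+Q_{aj}+\mu_ax_{aj}.\tag{6}$$

In particular $c_{a,m}\le c_{a,0}+2m\mu_a\le(2m+1)c_{a,0}$, so $\sum_jx_{aj}=\ln(c_{a,m}/c_{a,0})\le\ln(2m+1)$. Summing (6) over $j$ now gives

$$c_{a,m}\le y_a+\sum_jQ_{aj}+\big(1+\ln(2m+1)\big)\mu_a.$$

The lemma follows from the claim, $\prod_ac_{a,m}\le\exp\sum_a(c_{a,m}-1)$, and $\sum_{a,j}Q_{aj}=m$. ■

**Theorem 7.** *For every source $\boldsymbol\theta$ with $\max_a\theta_a>n^{-2}$, there is an $h\in\mathcal H$ such that every innovation vector satisfies*

$$\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)\le e^{O(L\beta)}\prod_{i=1}^r\mathrm{Geo}_{h(i)}(g_i).$$

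*Proof:* Let

$$K(t)=\sum_a(1-e^{-\theta_at}),\qquad M(t)=K'(t)=\sum_a\theta_ae^{-\theta_at}.$$

The function $t-K(t)$ increases strictly from 0 to $\infty$. It is the expected number of repeats in a sample of Poisson size with mean $t$. Let $\tau$ be its inverse and let $h=\tau'-1$. Then

$$\tau(x)=x+K(\tau(x)),\qquad M(\tau(x))=\frac{h(x)}{1+h(x)}\quad(x>0).\tag{7}$$

We first show that $h\in\mathcal H$. Complete monotonicity is an instance of a known fact about first passage times of Lévy processes [15, Chapter VII], and it can be seen directly as follows. The function $K$ is Bernstein, and hence so are $B_0=0$ and $B_{l+1}(x)=K(x+B_l(x))$. These functions increase with $l$ and are bounded by $k$. Their limit $B$ is Bernstein and satisfies $B(x)=K(x+B(x))$. Thus $\tau(x)=x+B(x)$, and $h=B'$ is completely monotone.

Each term of $t-K(t)=\sum_a(\theta_at-1+e^{-\theta_at})$ is nonnegative, so $t-K(t)\ge t/n^2-1$. Therefore $\tau(n)\le T^*:=2n^3$, and $\int_0^nh=K(\tau(n))\le\min(k,T^*)=k'$.

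Next we show that

$$\mu_a:=\sup_{0\le t\le T^*}\frac{\theta_ae^{-\theta_at}}{M(t)}\qquad\text{satisfies}\qquad\sum_a\mu_a\le e(2+\ln T^*).\tag{8}$$

Suppose the symbols with $\theta_a\le1/T^*$ have total probability $w>0$. Then $M\ge w/e$ on $[0,T^*]$, so these symbols contribute at most $e$ to the sum.

If there are other symbols, let $\theta_*$ be the least of their probabilities. Put $M_*(t)=\sum\theta_ae^{-(\theta_a-\theta_*)t}$, where the sum is over these symbols. For each of them,

$$\frac{\theta_ae^{-\theta_at}}{M(t)}\le\frac{\theta_ae^{-(\theta_a-\theta_*)t}}{M_*(t)}.$$

The function $M_*$ is nonincreasing, with values in $[1/T^*,1]$. So $[0,T^*]$ splits into at most $1+\ln T^*$ intervals on each of which $M_*$ falls by a factor of at most $e$. On such an interval, the right side above is at most $e$ times its value at the left endpoint, and these values sum to 1 over $a$. This proves (8).

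Now fix $\boldsymbol\lambda$. We may assume $m\le\kappa$, since otherwise its probability is zero. Put

$$T=\tau(r),\qquad t_j=\tau(\lambda_j-j),\qquad\delta_i=\tau(i)-\tau(i-1).$$

In (2), use $S_i\le\delta_i^{-1}e^{\delta_iS_i-1}$. Since $\sum_a\theta_a=1$,

$$\sum_{i=1}^r\delta_iS_i=\sum_j\theta_{a_j}(T-t_j)=T-\sum_j\theta_{a_j}t_j-\sum_{a\notin\{a_1,\ldots,a_m\}}\theta_aT.$$

Hence

$$\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)\le e^{T-r}\,Z\,\prod_{i=1}^r\delta_i^{-1}\prod_{j=1}^mM(t_j),$$

where $Z$ is the sum in Lemma 6 with $Q_{aj}=\theta_ae^{-\theta_at_j}/M(t_j)$ and $y_a=e^{-\theta_aT}$.

By that lemma and (8), $Z\le e^{-K(T)+O(L\beta)}$. By (7), $T-r-K(T)=0$. Since $h$ is nonincreasing, $\delta_i\ge1+h(i)$. Finally, (7) and $M(0)=1$ give

$$\prod_{j=1}^mM(t_j)=\prod_{i=1}^r\Big(\frac{h(i)}{1+h(i)}\Big)^{g_i}.$$

Combining these four facts proves the theorem. ■

### B. Quantization of the means

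Let $\epsilon_i=\min(i,\kappa)^{-1/2}$. We quantize the $i$-th mean to relative accuracy $\epsilon_i$. The count uses the Fourier method of Kolmogorov and Tikhomirov for analytic functions [16], applied on blocks of $\ln i$. The rounding is random and unbiased, in the spirit of Maurey's empirical method. This will remove the first-order error in the log-likelihood of every sequence.

**Lemma 8.** *There is a finite set $\mathcal V\subset\mathbb R^n$ with*

$$\ln|\mathcal V|\le F(n,k)+O\big(L\beta^{3/2}\sqrt{\ln L}\big)$$

*and the following property. For every $h\in\mathcal H$ there is a random vector $\mathbf v\in\mathcal V$, with mean $\bar{\mathbf v}$, that always satisfies*

$$h(i)+\frac1i\le\bar v_i\le h(i)+\frac3i,\qquad|v_i-\bar v_i|\le\frac{\epsilon_i\bar v_i}{10},\qquad i\in[n].\tag{9}$$

*Proof:* The function $f(x)=h(x)+2/x$ is completely monotone. Since $xh(x)\le\int_0^xh$,

$$2\le xf(x)\le k'+2,\qquad0<x\le n.\tag{10}$$

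Let $\ell=L/\lceil L/\sqrt{\beta\ln L}\rceil$. Then $\ell=\Theta(\sqrt{\beta\ln L})$ and $\frac12\ln L\le\ell\le\beta$. Put $x_b=e^{b\ell}$. Assign each $i\in[n]$ to one block $[x_{b-1},x_b]$ containing it, where $1\le b\le L/\ell$. We construct the coordinates of $\mathbf v$ block by block.

Fix $b$. Let $f_+$ be $f(x_{b-1}/L^4)$ rounded up to an integer power of $e$, and let $f_-$ be $f(x_b)$ rounded down to one. Put $\Delta_b=\ln(f_+/f_-)$. By (10), the pair $(f_+,f_-)$ has $O(L^2)$ possible values, and

$$f_+x_b=e^{O(\beta)},\qquad0\le\Delta_b=O(\beta).\tag{11}$$

The intervals $[x_{b-1}/L^4,x_b]$ cover each point $O(1)$ times. Also, $f$ is decreasing and $\ln(f(L^{-4})/f(n))=O(L)$. Therefore

$$\sum_b\Delta_b=O(L).\tag{12}$$

*Approximation.* On the strip $|\operatorname{Im}z|<\pi/2$, define the analytic functions

$$w(z)=\exp(-e^{-z}-e^{z-\ell}),\qquad G(z)=f(x_{b-1}e^z)\,w(z).$$

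Let $y=\arccos(1/L)=\pi/2-O(1/L)$. We claim that for $|\operatorname{Im}z|\le y$ and $u=\operatorname{Re}z$,

$$|G(z)|\le f_+\exp\Big(-\frac{e^{-u}+e^{u-\ell}}{2L}\Big).\tag{13}$$

Indeed, (3) gives $|G(z)|\le f(x_{b-1}e^u/L)\exp(-(e^{-u}+e^{u-\ell})/L)$. If $e^{-u}\le L^3$, the first factor is at most $f_+$. Otherwise, (10) bounds it by $f_+(k'+2)Le^{-u}$. This is at most $f_+\exp(e^{-u}/(2L))$, because $e^{-u}>L^3$ and $\ln k'=O(L)$. This proves (13).

Let $P=\ell+4\ln L=O(\ell)$ and $\gamma=2\pi y/P$. The periodic function $\sum_{l\in\mathbb Z}G(u+lP)$ has Fourier coefficients

$$c_j=\frac1P\int_{\mathbb R}G(u)e^{-2\pi\mathrm iju/P}\,du.$$

The right side of (13) has integral at most $f_+(\ell+2\ln(2L)+2)\le f_+P$. Shifting the contour to $\operatorname{Im}z=\pm y$ therefore gives

$$|c_j|\le f_+e^{-\gamma|j|}.\tag{14}$$

For $u\in[0,\ell]$, the terms $G(u+lP)$ with $l\ne0$ total $O(f_+e^{-L^3/2})$, by (13). By (11) and (14), there is thus a positive integer $J=O(\ell\beta)$, independent of $h$ and $b$, for which the real trigonometric polynomial $U(u)=\sum_{|j|\le J}c_je^{2\pi\mathrm iju/P}$ satisfies

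$$|U(u)-G(u)|\le e^{-2}/x_b,\qquad0\le u\le\ell.$$

For $i$ in the block, let $\bar v_i$ be the value of $U/w$ at $u=\ln(i/x_{b-1})$. Since $w\ge e^{-2}$ on $[0,\ell]$, we have $|\bar v_i-f(i)|\le1/i$. This gives the first part of (9). It also gives $\bar v_i\ge f(i)/2\ge f_-/2$.

*Rounding.* Set

$$\eta=\frac{f_-\,e^{-\sigma(b\ell)/2}}{80e^2J}.$$

Round $c_0$, and the real and imaginary parts of $c_1,\ldots,c_J$, to adjacent multiples of $\eta$, randomly and without bias. Keep $c_{-j}$ conjugate to $c_j$. Define $v_i$ in the same way as $\bar v_i$, using the rounded coefficients. Then $\mathbb Ev_i=\bar v_i$ and

$$|v_i-\bar v_i|\le4e^2J\eta\le\epsilon_i\bar v_i/10,$$

because $\epsilon_i\ge e^{-\sigma(b\ell)/2}$. This is the second part of (9). Let $\mathcal V$ consist of the vectors that arise with positive probability for some $h\in\mathcal H$.

*Counting.* Fix $(f_+,f_-)$ and put

$$a=\ln(f_+/\eta)=\tfrac12\sigma(b\ell)+\Delta_b+O(\ln L)=O(\beta).$$

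By (14), a rounded real number at frequency $j$ has at most $2e^{a-\gamma|j|}+3$ possible values. The logarithm of the number of rounded polynomials is therefore at most

$$\sum_{|j|\le J}\big(\max(a-\gamma|j|,0)+\ln5\big)\le\frac{a^2}\gamma+a+O(J).$$

Here $1/\gamma=\ell/\pi^2+O(\ln L)$. Including the choice of $(f_+,f_-)$, block $b$ contributes to $\ln|\mathcal V|$ at most

$$\frac{\ell\,\sigma(b\ell)^2}{4\pi^2}+O\big(\beta^2\ln L+\ell\beta(\Delta_b+\ln L)\big).$$

We sum over the $L/\ell$ blocks, using (12) and $\sum_b\ell\,\sigma(b\ell)^2\le\int_0^L\sigma^2+\ell\beta^2$. This yields

$$\ln|\mathcal V|\le F(n,k)+O\Big(\frac{L\beta^2\ln L}\ell+L\beta\ell+L\beta\ln L\Big),$$

and the choice of $\ell$ completes the proof. ■

### C. The compressor

By (9) and $\sum_{i\le n}h(i)\le k'$, every $\mathbf v\in\mathcal V$ has positive coordinates and satisfies $\sum_iv_i=O(k'+L)$. Consequently,

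$$\sum_{i=1}^n\epsilon_i^2\min(1,v_i)=O(L).\tag{15}$$

For $k>n$ this holds because $\epsilon_i^2=1/i$. For $k\le n$ it holds because $\epsilon_i^2\le1/i+1/k$ and $k'=k$.

For $\mathbf v\in\mathcal V$, define

$$s_i=\frac{\epsilon_i^2}{4(1+v_i)},\qquad\alpha_i=\frac{v_ie^{s_i}}{1+v_i}.$$

Since $e^{s_i}-1\le2s_i$,

$$(1+v_i)(1-\alpha_i)=1-v_i(e^{s_i}-1)\ge1-\tfrac12\epsilon_i^2\min(1,v_i)\ge e^{-\epsilon_i^2\min(1,v_i)}.\tag{16}$$

In particular, $0<\alpha_i<1$.

Let $q_{\mathbf v}$ be the following sequential distribution on flags. The first position is new. After $t\ge1$ positions of which $i$ are repeats, the next position is new with probability

$$\begin{cases}t/(t+1),&\text{if }i=0,\\\alpha_i,&\text{if }i\ge1.\end{cases}$$

The initial run, together with the first repeat if there is one, has probability at least $n^{-2}$. Hence

$$q_{\mathbf v}(\boldsymbol\lambda)\ge n^{-2}\prod_{i=1}^r(1-\alpha_i)\alpha_i^{g_i}.\tag{17}$$

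Let $q_0$ declare each position after the first a repeat with probability $1/n$, independently. Our compressor $q^*$ is the uniform mixture of $q_0$ and all the $q_{\mathbf v}$. It is run sequentially by updating the posterior weights, and it becomes a member of $\mathcal Q_2$ when combined with uniform pointers. Any mass it places on vectors with more than $k$ new positions can be removed by renormalizing, which only improves the bound below.

**Theorem 9.** *For every source $\boldsymbol\theta$ on $k$ symbols and every innovation vector $\boldsymbol\lambda$,*

$$\ln\frac{\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)}{q^*(\boldsymbol\lambda)}\le F(n,k)+O\big(L\beta^{3/2}\sqrt{\ln L}\big).$$

*Proof:* By the bound on $|\mathcal V|$, it suffices to find one component of the mixture that gives $\boldsymbol\lambda$ probability at least $e^{-O(L\beta)}\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)$.

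If $\max_a\theta_a\le n^{-2}$, each repeat has conditional probability at most $1/n$. Then $\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)\le n^{-r}\le e\,q_0(\boldsymbol\lambda)$.

Otherwise, take $h$ from Theorem 7 and the random vector $\mathbf v$ from Lemma 8. By (9), $\mathrm{Geo}_{h(i)}(g)\le(1+3/i)\,\mathrm{Geo}_{\bar v_i}(g)$ for all $g$. So

$$\tilde p_{\boldsymbol\theta}(\boldsymbol\lambda)\le e^{O(L\beta)}\prod_{i=1}^r\mathrm{Geo}_{\bar v_i}(g_i).\tag{18}$$

The function $\chi_i(x)=\ln\mathrm{Geo}_x(g_i)$ satisfies

$$\chi_i''(x)=-\frac{g_i}{x^2}+\frac{g_i+1}{(1+x)^2}\ge-\frac{2g_i}{x^2(1+x)}.$$

For $x$ between $\bar v_i$ and $v_i$, we have $x\ge0.9\,\bar v_i$ and $1+x\ge(1+v_i)/1.1$. Taylor's theorem and (9) thus give

$$\chi_i(v_i)+g_is_i\ge\chi_i(\bar v_i)+\chi_i'(\bar v_i)(v_i-\bar v_i).$$

Sum over $i\le r$ and take the expectation over $\mathbf v$. The linear terms vanish. Hence some $\mathbf v\in\mathcal V$, which may depend on $\boldsymbol\lambda$, satisfies

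$$\prod_{i=1}^r\mathrm{Geo}_{\bar v_i}(g_i)\le\prod_{i=1}^r\mathrm{Geo}_{v_i}(g_i)e^{g_is_i}=\prod_{i=1}^r\frac{\alpha_i^{g_i}}{1+v_i}\le e^{O(L)}q_{\mathbf v}(\boldsymbol\lambda).$$

The last step uses (15), (16) and (17). Together with (18), this proves the theorem. ■

For $k\ge2n^3$ the compressor does not depend on $k$. One compressor therefore serves all finite alphabets and, by taking limits, all countable ones.

## VI. Conclusion

Theorems 5 and 9 determine the leading term of the redundancy of innovation vectors, and show that it is the same on average and in the worst case. A compressor with uniform pointers need lose only about $(\ln n)^3/(12\pi^2)$ nats by not knowing the source. The rest of the average redundancy found in [5] would be incurred even if the source were known. By the redundancy–capacity theorem, the same quantity is the most information that the accumulation curve of $n$ samples can carry about a random source. The full pattern can carry about $n^{1/3}$ nats.

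Two questions remain open. Our error terms do not determine the leading term when $k$ is at most a power of $\ln n$. Also, $q^*$ requires $n$ in advance and mixes quasi-polynomially many components, so it is not a low-complexity compressor. It would be useful to attain the same constant with polylogarithmic work per symbol.

## References

[1] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets", *IEEE Transactions on Information Theory*, vol. 50, no. 7, pp. 1469–1481, 2004.

[2] G. I. Shamir, "Universal lossless compression with unknown alphabets–the average case", *IEEE Transactions on Information Theory*, vol. 52, no. 11, pp. 4915–4944, 2006.

[3] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets", in *IEEE International Symposium on Information Theory*, 2013, pp. 2875–2879.

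[4] U. Niesen, "An information-theoretic analysis of deduplication", *IEEE Transactions on Information Theory*, vol. 65, no. 9, pp. 5688–5704, 2019.

[5] H. Lou and F. Farnoud, "Universal compression of large alphabets with constrained compressors", in *IEEE International Symposium on Information Theory*, 2022.

[6] I. H. Witten and T. C. Bell, "The zero-frequency problem: Estimating the probabilities of novel events in adaptive text compression", *IEEE Transactions on Information Theory*, vol. 37, no. 4, pp. 1085–1094, 1991.

[7] A. Zito, T. Rigon, O. Ovaskainen, and D. Dunson, "Bayesian nonparametric modelling of sequential discoveries", arXiv:2011.06629, 2020.

[8] Ş. Nacu, "Increments of random partitions", *Combinatorics, Probability and Computing*, vol. 15, no. 4, pp. 589–595, 2006.

[9] F. Gao, W. V. Li, and J. A. Wellner, "How many Laplace transforms of probability measures are there?", *Proceedings of the American Mathematical Society*, vol. 138, pp. 4331–4344, 2010.

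[10] F. Aurzada, F. Gao, T. Kühn, W. V. Li, and Q.-M. Shao, "Small deviations for a family of smooth Gaussian processes", arXiv:1009.5580, 2010.

[11] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures", arXiv:2408.09341, 2024.

[12] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

[13] P. Borwein, T. Erdélyi, and J. Zhang, "Müntz systems and orthogonal Müntz–Legendre polynomials", *Transactions of the American Mathematical Society*, vol. 342, no. 2, pp. 523–542, 1994.

[14] M. Huber and J. Law, "Fast approximation of the permanent for very dense problems", in *ACM-SIAM Symposium on Discrete Algorithms*, 2008, pp. 681–689.

[15] J. Bertoin, *Lévy Processes*. Cambridge University Press, 1996.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces", *Uspekhi Matematicheskikh Nauk*, vol. 14, no. 2, pp. 3–86, 1959.
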